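# Content-Type Coding over Multihop Erasure Networks: Feedback Reduces the Worst-Case Loss from Linear to Logarithmic

Claude

*Autonomous unpublished manuscript*

*Abstract*—We consider multihop networks of broadcast erasure channels in which $n$ receivers accept any messages from unlimited source libraries. We ask what fraction of their individual min-cuts they can decode simultaneously. With public feedback of the erasure states, a fraction $1/(16\ln 4n)$ is achievable in every network, and this order is optimal when several sources are allowed. Without feedback, there are single-source networks on which no code beats time sharing by more than an arbitrarily small margin. On the same networks, feedback gives every receiver almost her whole min-cut, so its gain approaches $n$. Such networks must be exponentially large: if the decoders know the erasure pattern, a loss logarithmic in the network size is achievable without feedback.

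## I. INTRODUCTION

The max-flow min-cut theorems of network coding concern receivers that all want the same messages. The common rate is the smallest of their min-cuts, both in wired networks [2] and in wireless erasure networks [3], and feedback does not increase it. A receiver who browses photos or collects coupons has a looser request: any messages of the right type will do. We may then hope to serve each receiver at a rate close to her *own* min-cut.

Song and Fragouli [1] called such traffic content-type and asked whether codes designed for it offer benefits. One of their examples, a single erasure broadcast to two receivers with feedback, shows that it pays to let the erasures decide who gets which message. They left open what happens with more receivers and more hops.

Earlier work treats either lossless links or a single hop. Cassuto and Bruck [5] and Chekuri, Fragouli and Soljanin [6] studied such requests in wired networks, under the name of non-uniform demands. There the min-cuts are not always simultaneously achievable, and the general problem is NP-hard [5]. Tan, Mahdaviani and Khisti [7] studied one erasure broadcast with feedback to two or three receivers. For general erasure networks, the guarantees we know of come from time sharing, either among receivers or among groups with comparable min-cuts. When the min-cuts are widely spread, both lose a factor $n$.

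We determine the order of the worst-case loss when libraries are unlimited and every message is acceptable to every receiver.

- With public state feedback, the loss is at most $16\ln 4n$, whatever the topology, size and erasure probabilities (Theorem 1). Some multi-source networks force a loss $\Omega(\log n)$ (Theorem 2).
- Without feedback, the loss can be arbitrarily close to $n$ for all codes, linear or not, even with one source and independent erasures. This happens on networks whose loss with feedback is arbitrarily close to $1$ (Theorem 3).
- Without feedback, but with the erasure pattern known to the decoders, the loss is at most logarithmic in the network size (Theorem 4).

Message-specific coding can lose a factor arbitrarily close to $n$ even with feedback. Thus neither content-type requests nor feedback alone improves on time sharing in the worst case, while together they reduce the loss exponentially.

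Section II gives the model. Sections III and IV treat networks with and without feedback, and Section V concludes. Three longer proofs are in the appendices.

## II. CONTENT-TYPE CODING OVER MULTIHOP ERASURE NETWORKS

*Motivating example:* A server broadcasts to $n$ receivers, with feedback. Receiver $i$ hears each packet independently with probability $p_i=\gamma^{n-i}$, where $\gamma<1/2$ is small. If any messages will do, the server sends a fresh message in every slot, and receiver $i$ gets rate $p_i$.

Suppose instead that receiver $i$ is assigned a message set of rate $\lambda p_i$ in advance, with whatever overlaps suit us best. Removing from each set the messages of weaker receivers leaves private messages of rates $R_i'\ge\lambda p_i(1-2\gamma)/(1-\gamma)$. By [11, Proposition 1], private rates satisfy $\sum_i R_i'/P_i\le1$, where $P_i\le p_i/(1-\gamma)$ is the probability that at least one of receivers $1,\dots,i$ hears a packet. Hence $\lambda\le 1/((1-2\gamma)n)$.

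Over several hops, this gain is not automatic. Relays may need to code for the strong receivers, and a weak receiver who overhears a few coded packets may decode nothing.

*Problem formulation:* A network has a finite set $V$ of nodes and a finite set $E$ of channels. In each slot, channel $e$ takes one packet in $\mathbf F_q$ from its tail $\tau(e)$ and delivers it to a random set $S_e$ of nodes. The sets are independent across channels and i.i.d. across slots. Erasures within one channel may be correlated, and cycles are allowed.

Some nodes are sources. Each has its own library of independent uniform messages $W_\mu\in\mathbf F_q$, as many as the code wishes to use. A limit on a source's rate can be imposed by placing it behind a lossless channel. Of the other nodes, $n$ are receivers.

*Without feedback*, a node's transmissions depend only on its library, if any, and its past receptions. *With feedback*, they may also depend on all past sets $S_e$. After $N$ slots, receiver $t$ is given the erasure pattern, as in [3]. She then estimates the messages in an index set $\mathcal D_t$, which is a function of that pattern.

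*Performance metrics:* Rates $(R_t)$ are achievable if there are codes with $N\to\infty$ for which, with probability tending to one, all estimates are correct and $|\mathcal D_t|\ge(R_t-o(1))N$ for every $t$.

Write $P_e(U)=\Pr\{S_e\cap U\ne\emptyset\}$. For sets $U$ that contain no source, define

$$c(U)=\sum_{e:\,\tau(e)\notin U}P_e(U),\qquad c_t=\min_{U\ni t}c(U).$$

A transmission *enters* $U$ if it is sent from outside $U$ and heard in $U$. Given the erasures, everything known in $U$ is a function of the entering packets, so $R_t\le c_t$. We assume that all $c_t>0$. The *loss* of a network is the least $\Gamma$ for which the rates $(c_t/\Gamma)$ are achievable.

The function $c$ is submodular, because each indicator $1\{\tau(e)\notin U,\ S_e\cap U\ne\emptyset\}$ is. Also, if $t\in A$ and $A\cup Z$ contains no source, then

$$\sum_{e:\,\tau(e)\notin A\cup Z}P_e(A)\ \ge\ c(A\cup Z)-c(Z)\ \ge\ c_t-c(Z).\tag{1}$$

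All entropies are to base $q$.

## III. CONTENT-TYPE CODING WITH FEEDBACK

### A. An approximate max-flow min-cut theorem

*Theorem 1:* In every network with feedback, and for every field $\mathbf F_q$, linear codes simultaneously achieve

$$R_t=\frac{c_t}{16\ln 4n}\qquad\text{for all receivers }t.$$

The proof uses two standard reductions and Lemmas 1 and 2.

*Reduction to acyclic networks:* As in [2], we unroll the network over $Q$ periods. The new nodes are $(v,k)$ for $0\le k\le Q$. In period $k$, channel $e$ goes from $(\tau(e),k-1)$ to $S_e\times\{k\}$. For each non-source $v$, memory is represented by $Q|E|$ lossless channels from $(v,k-1)$ to $(v,k)$. The copies of a source are sources with disjoint libraries, and receiver $t$ becomes $(t,Q)$.

A cut crossed by memory channels has value at least $Q|E|\ge Qc_t$. In any other cut, the receiver's side can only shrink as $k$ grows, so it changes in at most $|V|$ periods. The new min-cut is therefore at least $(Q-|V|)c_t$.

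A *pass* over the unrolled network uses every channel $N$ times, with nodes acting in topological order. It takes $QN$ slots of the original network. From now on we work in the unrolled network.

*Reduction to expectations:* We may use common randomness and count expected numbers of decoded messages. Independent repetitions on fresh messages make these numbers concentrate, after which a good value of the common randomness can be fixed.

Call a source-free set $U$ *closed* if $c(U')\ge c(U)$ for all source-free $U'\supseteq U$.

*Lemma 1:* Let $U_1\subseteq\dots\subseteq U_k$ be closed sets in an acyclic network with feedback. There is an uncoded pass with the following property, with probability tending to one. For every $i$, all but $o(N)$ of the transmissions entering $U_i$ carry pairwise distinct messages.

The proof is in Appendix A. For one cut, this is essentially the fact that forwarding with feedback achieves the unicast capacity [4].

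The next lemma turns rank into decoded messages. It combines random subsampling, as used in pliable index coding [8], with the identity behind the area theorem for erasure codes [9].

*Lemma 2:* Let $L$ be a set of nodes in an acyclic network. Consider $M=O(N)$ messages, and let $b(A)$ be the number of them held by at least one node of $A\subseteq L$. For $t\in L$, put

$$\kappa_t=\min_{t\in A\subseteq L}\Big[b(A)+N\sum_{e:\,\tau(e)\in L\setminus A}P_e(A)\Big].$$

For every $\theta_0\in(0,1)$ there is a random linear pass, using no feedback and only channels with tails in $L$, after which every $t\in L$ decodes in expectation at least

$$\frac{\kappa_t-\theta_0M-o(N)}{\ln(1/\theta_0)}$$

messages.

*Proof:* Each node of $L$ keeps a buffer containing those of the $M$ messages that it holds and the packets it hears from $L$ in this pass. It transmits independent uniform linear combinations of the buffer. The buffer of $t$ is then $\mathbf HW$ for some matrix $\mathbf H$.

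We bound the rank by the usual cut argument (cf. [3]). Fix the erasures, and let $m(A)$ count the transmissions from $L\setminus A$ heard in $A$. For a fixed value of $W$, suppose the nodes with an all-zero buffer are exactly those of $A$. Then $W$ vanishes in $b(A)$ specified coordinates. Moreover, $m(A)$ combinations of nonzero buffers vanish, which has probability at most $q^{-m(A)}$. Hence

$$\mathbb E|\ker\mathbf H|\le\sum_{t\in A\subseteq L}q^{M-b(A)-m(A)}.$$

Jensen's inequality, followed by the law of large numbers for $m(A)$, gives $\mathbb E\operatorname{rank}\mathbf H\ge\kappa_t-o(N)$.

We now thin the messages. Draw $\theta\in[\theta_0,1]$ with density $1/(\theta\ln(1/\theta_0))$, and make each message *active* independently with probability $\theta$. All nodes replace inactive messages by zero. An active message is decodable exactly when its column lies outside the span of the other active columns [1, Lemma 4].

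For fixed $\mathbf H$, let $\rho(\theta)$ be the expected rank of the active columns. Its derivative is the sum, over all columns, of the probability that the column lies outside the span of the other active columns. So the expected number of decoded messages at a given $\theta$ is $\theta\rho'(\theta)$. Averaging over $\theta$ gives

$$\frac{\rho(1)-\rho(\theta_0)}{\ln(1/\theta_0)}\ge\frac{\operatorname{rank}\mathbf H-\theta_0M}{\ln(1/\theta_0)}.\qquad∎$$

*Strategy for content-type coding:* Put receiver $t$ in band $j\in\mathbb Z$ if $(4n)^j\le c_t<(4n)^{j+1}$. We serve the even and the odd bands separately. Let $\mathcal T_1,\dots,\mathcal T_k$ be the nonempty bands of one parity, weakest first.

Let $U_i$ be a largest minimizer of $c$ among the source-free sets containing $\mathcal T_1\cup\dots\cup\mathcal T_i$. Each $U_i$ is closed. Since $c(U_i\cap U_{i+1})\ge c(U_i)$, submodularity gives $c(U_i\cup U_{i+1})\le c(U_{i+1})$, and so $U_i\subseteq U_{i+1}$. Put $U_0=\emptyset$ and $L_i=U_i\setminus U_{i-1}$.

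- *Phase 1:* Run the uncoded pass of Lemma 1.
- *Phase 2:* In each region $L_i$, apply Lemma 2 to the messages that entered $U_i$, with $\theta_0=1/(16n^2)$. The regions are disjoint, so they share one pass.

Phase 1 gives each band its own supply of uncoded messages, with identities chosen by the erasures. This supply exceeds the band's min-cuts by only a polynomial factor in $n$, and Phase 2 pays the logarithm of that factor.

*Proof of Theorem 1:* By subadditivity, $c(U_i)$ is at most the sum of the min-cuts of the receivers in $\mathcal T_1\cup\dots\cup\mathcal T_i$. For $t\in\mathcal T_i$, this gives

$$c(U_i)\le4n^2c_t,\qquad c(U_{i-1})\le c_t/4.$$

In particular $t\in L_i$. With probability tending to one, $\theta_0M\le c_tN/4+o(N)$, and Lemma 1 gives

$$b(A)\ge N\sum_{e:\,\tau(e)\notin U_i}P_e(A)-o(N)\qquad\text{for all }A\subseteq L_i.$$

By (1) with $Z=U_{i-1}$, we get $\kappa_t\ge\frac34c_tN-o(N)$. By Lemma 2, receiver $t$ decodes at least $c_tN/(4\ln4n)-o(N)$ messages in expectation.

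The two parities take four passes in total. In the original network, the rate is therefore at least $(1-|V|/Q)\,c_t/(16\ln4n)$. Let $Q\to\infty$. ∎

### B. A lower bound

*Theorem 2:* For every integer $m\ge1$, there is a multi-source network with fewer than $8^m$ receivers whose loss is at least $m/3$, with or without feedback.

*Proof:* Let $a=2^m$, $r=a^2$ and $d=r^{a-1}$. All channels are lossless.

There is a relay for each point $z\in\mathbb Z_r^a$ and a source for each axis-parallel line. Each source has one channel, heard by the relays on its line. Write $\ell_j(z)$ for the line through $z$ in direction $j$.

For each dyadic interval $J\subseteq\{1,\dots,a\}$ with $|J|\ge2$ and each $y\in\mathbb Z_r$, there is a receiver associated with the hyperplane $P=\{z:\sum_{j\in J}z_j=y\}$. Each relay has one channel, heard by the receivers whose hyperplanes contain it. There are $(a-1)r<8^m$ receivers. Each has min-cut $d$, since $|P|=d$ and every line with direction in $J$ meets $P$ exactly once.

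Let $Z_\ell$ and $X_z$ be the sequences sent by source $\ell$ and relay $z$. Let $Y$ be the observation of receiver $(J,y)$. If her rate is $\lambda d$, Fano's inequality gives

$$\lambda dN\le\sum_\ell I(Z_\ell;Y)+o(N).$$

A line with direction outside $J$ either misses $P$ and contributes zero, or lies in $P$. At most $ar^{a-2}=d/a$ lines lie in $P$, and each contributes at most $N$.

For the remaining lines, define $g_z(J)=H(X_z\mid Z_{\ell_i(z)},\,i\notin J)$, which lies in $[0,N]$. Fix $z\in P$ and reveal all sources except $\ell_i(z)$, $i\in J$. The revealed sources determine the output of every other relay in $P$. By independence of the sources, for $j\in J$,

$$I(Z_{\ell_j(z)};Y)\le I(Z_{\ell_j(z)};X_z\mid Z_{\ell_i(z)},\,i\notin J).$$

Let $J'$ and $J''$ be the halves of $J$. Again by independence, the right sides sum over $j\in J''$ to at most $g_z(J)-g_z(J')$, and symmetrically over $j\in J'$. Thus

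$$(\lambda-1/a)\,dN\le\sum_{z\in P}\big[2g_z(J)-g_z(J')-g_z(J'')\big]+o(N).$$

Let $\bar g_i$ be the average of $g_z(J)$ over all $z$ and all dyadic $J$ of size $2^i$. Averaging over the receivers with $|J|=2^i$ gives $(\lambda-1/a)N\le2(\bar g_i-\bar g_{i-1})+o(N)$. Summing over $i=1,\dots,m$ yields $\lambda\le2/m+1/a\le3/m$. ∎

## IV. CONTENT-TYPE CODING WITHOUT FEEDBACK

### A. Time sharing can be optimal

*Theorem 3:* For every $n$ and $\delta>0$, there is a single-source acyclic network with independent erasures and $n$ receivers such that, for every $q$:

1) with feedback, the rates $((1-\delta)c_t)$ are achievable;
2) without feedback, all achievable rates satisfy $\sum_tR_t/c_t\le1+\delta$.

In any single-source acyclic network with independent erasures, each receiver alone can be served at rate $c_t$ without feedback [3]. Time sharing then achieves all rates with $\sum_tR_t/c_t\le1$. Over this class of networks, Theorem 3 therefore shows that the supremum of the loss without feedback is exactly $n$. So is the supremum of the factor by which feedback reduces the loss.

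*The layered network:* Layer $0$ is the source, which has $w$ channels. Each of layers $1,\dots,h$ has $w$ relays with one channel each. A packet sent by layer $l<h$ is heard by each relay of layer $l+1$ independently with probability $1-e^{-1/w}$. A packet sent by layer $h$ is heard by receiver $i$ independently with probability $1-e^{-p_i}$. We will choose $p_1\ll\dots\ll p_n$, and then take $w$ and $h$ large.

To serve receivers of very different strengths at once, the last layer must send many distinct messages in nearly uncoded form. Without feedback, such messages die out from layer to layer. Each relay hears too small a share of the traffic to restore them from coded packets. Lemmas 3 and 4 make this precise.

*Samples:* Each layer sends $T=wN$ packets. Attach to each packet an independent Poisson process of rate one on the real line, and let $F(I)$ be the set of packets with a point in $I$. A *$p$-sample* is a random set distributed as $F(I)$ for an interval of length $p$. Disjoint intervals give independent samples. Each relay hears a $(1/w)$-sample of the previous layer, and receiver $i$ hears a $p_i$-sample of the last layer.

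Our first lemma says that, with the help of a much larger sample, one packet can replace a small sample. It is in the spirit of the results of Friedgut and Bourgain on coarse thresholds [10]. What matters here is that the error is quadratic in $p$ and does not depend on $T$.

*Lemma 3:* Let $f$ be a nondecreasing $\{0,1\}$-valued function of sets of packets. Let $F$ be a $p$-sample and $G$ an independent $\gamma$-sample. Except with probability at most $72(p/\gamma)^2$, if $f(F)=1$ then $f(G\cup F_0)=1$ for some $F_0\subseteq F$ with $|F_0|\le1$.

*Proof:* Write $F=F(I)$, and let $s_j=\lfloor(\gamma/2p)(3/2)^j\rfloor$ for $j\ge0$. Inside the interval that defines $G$, choose for each *stage* $j$ a family of $s_j$ intervals of length $p2^{-j-1}$. All these intervals can be disjoint, since $\sum_js_jp2^{-j-1}\le\gamma$. Let $G_j\subseteq G$ be the union of the samples of the stages before $j$.

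Consider a dyadic subinterval $J$ of $I$ of length $p2^{-j}$, with halves $J'$ and $J''$. Call it *bad* if

$$f(G_j\cup F(J))=1,\qquad f(G_{j+1}\cup F(J'))=f(G_{j+1}\cup F(J''))=0.$$

The samples of stage $j$, together with $F(J')$ and $F(J'')$, form a collection of $s_j+2$ i.i.d. samples independent of $G_j$. Call a subcollection *sufficient* if its union with $G_j$ has $f=1$. Then $J$ is bad exactly when one specified pair is sufficient and every sufficient subcollection contains both its members.

At most one pair can have this property. By symmetry,

$$\Pr\{J\text{ is bad}\}\le\binom{s_j+2}{2}^{-1}\le8(p/\gamma)^2(4/9)^j.$$

There are $2^j$ intervals at depth $j$. Hence some interval is bad with probability at most $72(p/\gamma)^2$.

If $f(F)=1$ and no interval is bad, we can choose nested dyadic intervals $I=J_0\supset J_1\supset\cdots$ with $f(G_j\cup F(J_j))=1$ for all $j$. Almost surely, $|F(J_j)|\le1$ for large $j$. ∎

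*Exposed messages:* Fix a code without feedback. In this section and Appendix B, entropies are over the messages only, with erasures and all auxiliary random choices held fixed. Expectations are over the erasures and these choices.

Given the erasures on the hops into layers $1,\dots,l$, the packets $X^{(l)}=(X^{(l)}_1,\dots,X^{(l)}_T)$ of layer $l$ are functions of the library. These functions do not depend on the erasures of later hops. This is where the absence of feedback is used.

Since the messages are independent, any function $Z$ of the library satisfies

$$\#\{\mu:H(W_\mu\mid Z)\le1/2\}\le2H(Z).\tag{2}$$

In particular, the fixed set $\mathcal M=\{\mu:H(W_\mu\mid X^{(0)})\le1/2\}$ has at most $2T$ elements.

A *key* is any function $K$ of the library. It *$\epsilon$-exposes* $\mu\in\mathcal M$ at layer $l$ if $H(W_\mu\mid X^{(l)}_k,K)\le\epsilon$ for some packet $k$. Keys account for codes that hide uncoded messages behind a small amount of shared interference. For $0<\epsilon\le1/2$, define

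$$a_l(\epsilon)=\frac1T\,\mathbb E\max_{K:\,H(K)\le\epsilon T}\#\{\mu\in\mathcal M:K\ \epsilon\text{-exposes }\mu\text{ at layer }l\}.$$

The maximum is inside the expectation, so the key may depend on the erasures. Always $a_l(\epsilon)\le2$.

*Lemma 4:* For every $u>0$ there are $\epsilon\in(0,1/2]$, $h_0$ and $w_0$ such that, whenever $h\ge h_0$ and $w\ge w_0$, every code without feedback has $a_h(\epsilon)\le u$. These constants do not depend on $N$ or $q$.

The proof is in Appendix B.

*Proof of Theorem 3:* We prove the claims with $O(\delta)$ in place of $\delta$, for $\delta\le1/2$. The $p_i$ will be negative powers of two, chosen from the largest down.

Take $p_n\le\delta$. Given $p_i$, put $u_i=\delta p_i/n$, and let $\epsilon_i$ be supplied by Lemma 4 for $u_i$. If $i>1$, choose $p_{i-1}<p_i$ so small that $\gamma_i=p_{i-1}^{1/3}$ satisfies

$$2\gamma_i/\epsilon_i+144\gamma_i\le u_i.$$

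Finally, take $w$ and $h$ large enough for all $n$ applications of Lemma 4. Put $\eta=\min\{\delta,\epsilon_1,\dots,\epsilon_n\}$.

*With feedback.* Each source channel starts with $\lfloor N/2\rfloor$ messages. A sender repeats a message until some relay of the next layer hears it, and one hearer, chosen uniformly, takes it over. Each transmission succeeds with probability $1-1/e>1/2$. So with high probability every relay takes over $N/2-o(N)$ messages, and different relays of a layer take over different ones.

The last layer sends each of its messages twice. Receiver $i$ obtains rate $w(1-e^{-2p_i})/2\ge(1-\delta)p_iw$. The cut around her has value at most $p_iw$. This proves the first claim and shows that

$$(1-\delta)p_iw\le c_i\le p_iw.\tag{3}$$

*Without feedback.* Write $X=X^{(h)}$. For an interval $I$, put

$$\mathcal D(I)=\{\mu:H(W_\mu\mid X_{F(I)})\le\eta\}.$$

This is a subset of $\mathcal M$, because $X$ is a function of $X^{(0)}$ once the erasures are fixed. Let $d_i=\mathbb E|\mathcal D(I)|$ for an interval of length $p_i$.

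Along a sequence of codes achieving $(R_i)$, the error probability given the erasure pattern tends to zero in probability. Fano's inequality, applied to each decoded message, gives

$$d_i\ge(R_i-o(1))N.\tag{4}$$

Partition $[0,1)$ into *level-$i$ intervals* of length $p_i$. These partitions are nested. For a level-$i$ interval $I$, call a message of $\mathcal D(I)$ *old* if it belongs to $\mathcal D(I')$ for some level-$(i-1)$ interval $I'\subset I$, and *new* otherwise. At level $1$ all messages are new. Denote the two sets by $\mathrm{old}(I)$ and $\mathrm{new}(I)$.

We first bound the old messages, for $i>1$. Let $G$ be an independent $\gamma_i$-sample. For $\mu\in\mathcal M$, apply Lemma 3 to $f(F)=1\{H(W_\mu\mid X_F)\le\eta\}$ and to each of the $1/p_{i-1}$ intervals of level $i-1$. The total exceptional probability is at most $72p_{i-1}/\gamma_i^2=72\gamma_i$.

Outside the exceptional event, if $\mu$ is old then the key $X_G$ $\epsilon_i$-exposes it. By Markov's inequality, $H(X_G)>\epsilon_iT$ with probability at most $\gamma_i/\epsilon_i$. Since $|\mathcal M|\le2T$,

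$$\mathbb E|\mathrm{old}(I)|\le\big(a_h(\epsilon_i)+2\gamma_i/\epsilon_i+144\gamma_i\big)T\le2u_iT.\tag{5}$$

We bound the new messages by telescoping, as in multilevel diversity coding [12]. Put $\Phi(I)=H(X_{F(I)}\mid W_{\mathcal D(I)})$. For $I$ of level $i>1$, summing over its subintervals $I'$ of level $i-1$ gives

$$\begin{aligned}\sum_{I'}\Phi(I')&\ge H(X_{F(I)}\mid W_{\mathrm{old}(I)})\\&=\Phi(I)+I(X_{F(I)};W_{\mathrm{new}(I)}\mid W_{\mathrm{old}(I)})\\&\ge\Phi(I)+(1-\eta)|\mathrm{new}(I)|.\end{aligned}$$

At level $1$, the same bound holds with $|F(I)|$ on the left. The level-$1$ samples have expected total size at most $T$. Summing over all intervals of all levels yields

$$(1-\eta)\sum_I\mathbb E|\mathrm{new}(I)|\le T.$$

There are $1/p_i$ intervals of level $i$, so (5) gives

$$\sum_{i=1}^n\frac{d_i}{p_iT}\le\frac1{1-\eta}+\sum_{i=1}^n\frac{2u_i}{p_i}\le\frac1{1-\delta}+2\delta.$$

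With (3), (4) and $T=wN$, this shows that $\sum_iR_i/c_i\le1+O(\delta)$. ∎

### B. A guarantee in terms of network size

The networks of Theorem 3 are very large. The next theorem shows that a loss proportional to $n$ requires size exponential in $n$.

*Theorem 4:* There is an absolute constant $C_0$ such that every network has loss at most $C_0\log(|V|+|E|)$ without feedback, when the decoders know the erasure pattern. This holds even if every non-source node is a receiver.

The proof is in Appendix C.

## V. CONCLUSIONS AND SHORT DISCUSSION

The benefit of letting erasures choose the messages, observed in [1] for one hop and two receivers, extends to arbitrary erasure networks when all messages are acceptable. With feedback, every receiver obtains her own min-cut up to a factor $O(\log n)$. Without feedback, a sufficiently deep and wide network removes the benefit.

Several questions remain. Theorem 2 uses many sources, so our bounds do not determine the worst-case loss with feedback for a single source. The networks of Theorem 3 are far larger than Theorem 4 requires. We have also not treated requests that combine mandatory messages with content-type ones, as in [1, Section III].

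## APPENDIX A
### PROOF OF LEMMA 1

Let $U_0=\emptyset$, and let $U_{k+1}$ be the set of all non-sources. The nodes of $L_i=U_i\setminus U_{i-1}$ have *level* $i$, and the sources have level $k+2$. The level of an outcome $S$ is the least level of its members, with $\infty$ for the empty set.

*A flow for each level.* Fix $i\le k+1$. Give $v\in L_i$ the demand $d_v=\sum_{e:\,\tau(e)=v}P_e(U_{i-1})$. Build a graph whose vertices are a root, a sink, the nodes of $L_i$, and the pairs $(e,S)$ with $\tau(e)\notin U_{i-1}$ and $S$ of level $i$. Its arcs are as follows.

- An arc of capacity $\Pr\{S_e=S\}$ enters $(e,S)$. It starts at $\tau(e)$ if $\tau(e)\in L_i$, and at the root otherwise.
- Arcs of infinite capacity go from $(e,S)$ to the nodes of $S\cap L_i$.
- An arc of capacity $d_v$ goes from $v$ to the sink.

Consider a finite cut, and let $A$ be the set of nodes of $L_i$ on its sink side. Its capacity is at least

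$$\sum_{v\in L_i\setminus A}d_v+\sum_{e:\,\tau(e)\notin A\cup U_{i-1}}\Pr\{S_e\cap A\ne\emptyset,\ S_e\cap U_{i-1}=\emptyset\}.$$

This equals $\sum_{v\in L_i}d_v+c(U_{i-1}\cup A)-c(U_{i-1})$. Since $U_{i-1}$ is closed, it is at least the total demand. So some flow meets all demands. Write $\varphi(e,S,v)$ for its value on the arc from $(e,S)$ to $v$.

*The pass.* An *item* is a message or a dummy, and it has at most one holder at any time. Each channel repeats its current item until that item departs. It then takes another item from the stock of its tail, or creates a new dummy if the stock is empty. Sources always have fresh messages. The outcome $S$ of a transmission on $e$ is handled as follows.

- If $S$ has level $i\le k+1$ and the sender has level at least $i$, the item is handed to at most one node. Node $v\in S\cap L_i$ is chosen with probability $\varphi(e,S,v)/\Pr\{S_e=S\}$.
- If no hand-over occurs, the item is discarded when $S$ has a lower level than the sender, and is kept otherwise.

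Feedback and common randomness let every node track the identity of every item. Nodes remember all they hear, but forward only the items of which they are the holder.

The level of an item's holder never increases. After a transmission entering $U_i$, the item is held inside $U_i$ or by nobody. Hence each item enters each $U_i$ at most once.

It remains to count the dummies. The numbers of arrivals at and departures from a non-source node depend only on the outcomes and the hand-over choices. They have equal expectations, by flow conservation, because departures towards lower levels occur at rate exactly $d_v$. By the law of large numbers they differ by $o(N)$. All arrivals at a node precede its transmissions, so only $o(N)$ dummies are created. ∎

## APPENDIX B
### PROOF OF LEMMA 4

We prove a one-layer estimate. For $B\ge1$, $w>B$, $\gamma\in(0,1)$ and $\epsilon,\epsilon'\in(0,1/2]$,

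$$a_{l+1}(\epsilon)\le(1-e^{-B})\,a_l(\epsilon')+\frac{4e^{-B}}B+\Big[\frac{8\gamma}{\epsilon'}+16\gamma+\frac{3\epsilon}{\gamma^2\epsilon'}+\frac{144}{\gamma^2w}\Big].\tag{6}$$

Write $X=X^{(l)}$. Relay $v$ of layer $l+1$ hears a sample $F_v$, and its transmissions are functions of $Y_v=X_{F_v}$.

### A. Replacing the key

The best key at layer $l+1$ may depend on all the samples $F_v$. We replace it by randomly revealed variables, in the manner of pinning arguments [13].

Fix the erasures. Take a key $K$ attaining the maximum in $a_{l+1}(\epsilon)$, and let $\Lambda$ be the set of messages it exposes. For each $\mu\in\Lambda$, choose a relay $v(\mu)$ with $H(W_\mu\mid Y_{v(\mu)},K)\le\epsilon$.

Let $A$ contain each relay of layer $l+1$ with probability $\gamma$, and let $C$ contain each element of $\mathcal M$ with probability $\gamma$. All these choices are independent of each other and of the erasures. Put $\Lambda'=\{\mu\in\Lambda\cap C:v(\mu)\in A\}$. The chain rule gives

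$$\sum_{\mu\in\Lambda'}H(W_\mu\mid Y_A,W_{C\setminus\{\mu\}})\le H(W_{\Lambda'}\mid Y_A)\le H(K)+\epsilon|\Lambda'|\le3\epsilon T.$$

Each $\mu\in\Lambda$ lies in $\Lambda'$ with probability $\gamma^2$. Averaging over $A$ and $C$ therefore gives

$$\sum_{\mu\in\Lambda}\mathbb E\,H(W_\mu\mid Y_{v(\mu)},Y_A,W_{C\setminus\{\mu\}})\le3\epsilon T/\gamma^2.$$

Conditioning on all of $W_C$ can only reduce these terms. Define

$$f_\mu(F)=1\{H(W_\mu\mid X_F,Y_A,W_C)\le\epsilon'\},$$

and let $\mathcal E_\mu$ be the event that $f_\mu(F_v)=1$ for some relay $v$. Markov's inequality and averaging over the erasures yield

$$a_{l+1}(\epsilon)\le\frac1T\sum_{\mu\in\mathcal M}\Pr\{\mathcal E_\mu\}+\frac{3\epsilon}{\gamma^2\epsilon'}.\tag{7}$$

The events $\mathcal E_\mu$ no longer involve $K$.

### B. Passing to single packets

Let $G$ be an independent $\gamma$-sample of layer $l$. Define

$$K'=(X_G,Y_A,W_C),\qquad\Pi_\mu=\{k:H(W_\mu\mid X_k,K')\le\epsilon'\}.$$

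Counting symbols gives $\mathbb EH(K')\le4\gamma T$. Let $xT$ be the expected number of $\mu\in\mathcal M$ with $\Pi_\mu\ne\emptyset$, and $yT$ the expected number with $|\Pi_\mu|>B$.

Condition on the earlier hops, on $A$ and $C$, and on the samples $F_v$ for $v\in A$. Then $f_\mu$ is a fixed nondecreasing function, and $G$ and the other $F_v$ are still independent samples. Apply Lemma 3 to each $v\notin A$, and note that $f_\mu(F_v)=f_\mu(\emptyset)$ for $v\in A$.

Except with probability $72/(\gamma^2w)$, the event $\mathcal E_\mu$ thus implies one of the following:

- $f_\mu(G)=1$, in which case $|\Pi_\mu|=T>B$;
- some packet of $\Pi_\mu$ is heard by a relay outside $A$.

Now condition also on $G$, which fixes $\Pi_\mu$. Each packet is missed by all relays outside $A$ with probability at least $1/e$, independently of the other packets. So if $|\Pi_\mu|\le B$, the second alternative has probability at most $1-e^{-B}$, and it is impossible if $\Pi_\mu$ is empty. Therefore

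$$\frac1T\sum_{\mu\in\mathcal M}\Pr\{\mathcal E_\mu\}\le(1-e^{-B})(x-y)+y+\frac{144}{\gamma^2w}.\tag{8}$$

### C. Completing the estimate

The key $K'$ has entropy above $\epsilon'T$ with probability at most $4\gamma/\epsilon'$. Otherwise it is admissible in the definition of $a_l(\epsilon')$. Hence

$$x\le a_l(\epsilon')+8\gamma/\epsilon'.$$

To bound $y$, draw a further independent $(1/B)$-sample $G'$. If $|\Pi_\mu|>B$, then $G'$ meets $\Pi_\mu$ with probability at least $1/2$, and in that case $H(W_\mu\mid K',X_{G'})\le1/2$. By (2), $y/2\le2(4\gamma+1/B)$, that is,

$$y\le16\gamma+4/B.$$

Substituting these two bounds into (7) and (8) proves (6).

Given $B$ and $\epsilon'$, choose $\gamma$ small, and then $\epsilon$ small and $w$ large, so that the bracket in (6) is at most $e^{-B}/B$. Then, for every $l<h$,

$$a_{l+1}(\epsilon)-5/B\le(1-e^{-B})\big(a_l(\epsilon')-5/B\big).$$

Start from $a_{h-s}(1/2)\le2$ and apply this $s$ times. We obtain $\epsilon$ and $w_0$, depending only on $B$ and $s$, such that

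$$a_h(\epsilon)\le5/B+2(1-e^{-B})^s$$

whenever $h\ge s$ and $w\ge w_0$. Choosing $B$ and then $s$ large makes the right side at most $u$. ∎

## APPENDIX C
### PROOF OF THEOREM 4

Unroll the network with $Q=2|V|$, which costs at most a factor two in rate. Let $\nu$ be the number of nodes times the number of channels of the unrolled network. It is polynomial in the original size. Below, $E$ and $c_t$ refer to the unrolled network. Put $\beta=4\nu$.

The *link* $(e,v)$ goes from $\tau(e)$ to $v$ and has weight $P_e(\{v\})$. Let $\sigma_v$ be the maximum, over paths from a source to $v$, of the least weight on the path. Put $\sigma_v=\infty$ for sources. Such a path crosses every cut, so $\sigma_t\le c_t$.

- *Phase 1:* Give each channel $e$ a private stock of $k_e$ messages. If its tail is a source, take $k_e=\nu N$. Otherwise take $k_e=\lfloor\sigma_{\tau(e)}N/(2|E|)\rfloor$, and deliver the stock along a best path by point-to-point erasure codes, using $\lfloor N/|E|\rfloor$ slots of each channel on the path. This takes one pass and fails with vanishing probability.
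- *Phase 2:* Each channel with a nonempty stock sends $N$ independent uniform draws from it, uncoded. The draws come from the common randomness.
- *Phase 3:* Put $t$ in band $j$ if $\beta^j\le c_t<\beta^{j+1}$. For this band, call $v$ *fast* if $\sigma_v\ge\beta^{j+2}$ and *slow* if $\sigma_v<\beta^{j-1}$. Let $L$ consist of the remaining nodes. Apply Lemma 2 in $L$, with $\theta_0=1/(8\nu\beta^2)$, to the messages that $L$ heard from fast nodes in Phase 2.

Bands that are congruent modulo $3$ have disjoint regions $L$. So Phase 3 takes three passes.

Fix $t$ in band $j$, and let $Z$ be the set of slow nodes. Every link entering $Z$ has weight below $\beta^{j-1}$, so $c(Z)\le\nu\beta^{j-1}\le c_t/4$. Thus $t$ is not slow. She is not fast either, since $\sigma_t\le c_t$.

Every link from a fast node into $L$ has weight below $\beta^{j+2}$. With high probability, therefore, $\theta_0M\le c_tN/8+o(N)$.

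A channel $e$ with a fast tail has $k_e\ge c_tN$ for large $N$. The expected number of distinct messages that $A\subseteq L$ hears from it is

$$k_e\big[1-(1-P_e(A)/k_e)^N\big]\ge\tfrac12\min\{c_t,P_e(A)\}\,N.$$

This number concentrates, since each slot changes it by at most one. The stocks are disjoint, so (1) gives $\kappa_t\ge\frac38c_tN-o(N)$ with high probability.

By Lemma 2, receiver $t$ decodes at least $c_tN/(4\ln(128\nu^3))-o(N)$ messages in expectation. Accounting for the five passes and the unrolling, the loss is at most $40\ln(128\nu^3)$. ∎
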